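# Facets with 0–1 Production Coefficients for the Stochastic Uncapacitated Lot-Sizing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated lot-sizing on a finite scenario tree with positive demands. Guan, Ahmed and Nemhauser gave facet conditions for their $(\mathcal Q,S_{\mathcal Q})$ inequalities, in which the node set $\mathcal Q$ obeys three structural restrictions. We characterize all facets whose production coefficients are 0 or 1, whatever their set-up coefficients. Apart from the bounds, they are exactly the tree inequalities that satisfy four explicit conditions. We then prove that the $(\mathcal Q,S_{\mathcal Q})$ inequalities and the bounds give the convex hull if and only if no cumulative demand outside a subtree lies strictly between two cumulative demands inside it. Finally, we show that separation is strongly NP-complete for both families, already with three stages.

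**Key words.** Stochastic Lot-Sizing – Scenario Tree – Facets – Convex Hull – Separation

## 1. Introduction

The deterministic uncapacitated lot-sizing problem asks for the cheapest way to meet demands $d_1,\dots,d_T$ on time when production in a period requires a set-up. Let $x_i$ be the production and $y_i$ the set-up indicator in period $i$, and let $d_{ij}=d_i+\dots+d_j$. With the stock variables substituted out, the problem is

$$
\text{(LS)}:\ \min\Big\{\sum_{i=1}^T(\bar\alpha_ix_i+\bar\beta_iy_i):\ \sum_{j=1}^ix_j\ge d_{1i},\ \ 0\le x_i\le d_{iT}y_i,\ \ y_i\in\{0,1\}\ \ \forall i\Big\}.
$$

Barany, Van Roy and Wolsey [3] obtained its convex hull by adding the $(\ell,S)$ inequalities

$$
\sum_{i\in S}x_i+\sum_{i\in\{1,\dots,\ell\}\setminus S}d_{i\ell}y_i\ge d_{1\ell},\qquad S\subseteq\{1,\dots,\ell\}.
$$

Much of the cutting-plane literature on production planning builds on this result (cf. [14]).

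Under uncertainty, the periods become the nodes of a scenario tree [1]. Guan, Ahmed and Nemhauser [8] introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities, which combine several scenarios. Their main theorem states necessary and sufficient facet conditions for node sets $\mathcal Q$ with three properties, (A1)–(A3). Guan, Ahmed, Miller and Nemhauser [7] proved that these inequalities give the convex hull for two stages. Di Summa and Wolsey [5] identified them as mixing inequalities [11] and extended them. Guan, Ahmed and Nemhauser [9] derived the more general tree inequalities by combining inequalities for single scenarios; see [15] for a recent use of such cuts. The problem itself can be solved by dynamic programming in polynomial time [10], and extended formulations are given in [1,17].

To our knowledge, this work leaves three questions open. Which tree inequalities define facets when (A2) and (A3) are dropped, and are there other facets with 0–1 production coefficients? For which instances do these inequalities give the convex hull? Is their separation NP-hard, as expected in [8]?

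In this paper, we answer all three for arbitrary trees with positive demands. Theorems 2 and 3 characterize every facet with 0–1 production coefficients, and so extend the main theorem of [8] to the largest class of inequalities of that form. Theorem 4 identifies exactly the instances in which the $(\mathcal Q,S_{\mathcal Q})$ inequalities give the convex hull. It contains the results of [3] and [7] for positive demands, and it shows that every other instance has a facet outside this class. We do not claim as new that the inequalities can fail with three stages; the contribution is the exact boundary. Theorem 5 settles the complexity of separation. The study is theoretical and includes no computational experiments.

## 2. The Stochastic Lot-Sizing Problem

Let $\mathcal V$ be the node set of a tree with $N\ge2$ nodes and root $0$. Node $i$ has parent $a(i)$ and demand $d_i>0$. We write $\mathcal P(i)$ for the path from $0$ to $i$ and $\mathcal V(i)$ for the subtree rooted at $i$; both contain $i$. Define

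$$
D_i=\sum_{j\in\mathcal P(i)}d_j,\qquad z_i=\sum_{j\in\mathcal P(i)}x_j,\qquad M_i=\max_{k\in\mathcal V(i)}D_k-D_{a(i)},
$$

with $D_{a(0)}=z_{a(0)}=0$. The formulation of [8] is

$$
\begin{aligned}
\text{(SLS)}:\ \min\ &\sum_{i\in\mathcal V}(\bar\alpha_ix_i+\bar\beta_iy_i) &&&&(1)\\
\text{s.t. }\ &z_i\ge D_i &&i\in\mathcal V, &&(2)\\
&0\le x_i\le M_iy_i,\quad y_i\in\{0,1\} &&i\in\mathcal V, &&(3)
\end{aligned}
$$

where $\bar\alpha$ and $\bar\beta$ absorb the probabilities and holding costs. Let $X$ be its feasible set. The polytope $\operatorname{conv}(X)$ has dimension $2N-1$ [8, Proposition 1], so its affine hull is $y_0=1$.

A node is *open* if $y_i=1$ and *closed* otherwise. It *produces* if $x_i>0$, and it is *saturated* if $(x_i,y_i)=(M_i,1)$. If $i$ is saturated and $z_{a(i)}\ge D_{a(i)}$, then (2) holds throughout $\mathcal V(i)$. In particular, *capping*, which replaces every $x_i$ by $\min\{x_i,M_i\}$, preserves (2).

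We call $x_i\ge0$, $x_i\le M_iy_i$ and $y_i\le1$ the *bounds*. A facet defined by a bound is *trivial*.

**Lemma 1.** *Every nontrivial facet has a unique description $\alpha x+\beta y\ge\gamma$ with $\alpha_0=1$ and $\beta_0=0$. In this description $\alpha,\beta\ge0$.*

*Proof.* Use $y_0=1$ to make $\beta_0=0$. The description is then unique up to a positive factor. Raising $x_i$ to $M_iy_i$, or $y_i$ to $1$, preserves feasibility. A negative coefficient would therefore place the facet in $x_i=M_iy_i$ or in $y_i=1$.

If $\alpha_0=0$, saturating the root alone shows that $\gamma=0$. The facet then lies in $x_i=0$ for any node $i$ with a nonzero coefficient. Hence $\alpha_0>0$, and we can scale. □

We call a nontrivial facet *binary* if $\alpha\in\{0,1\}^{\mathcal V}$ in this description. No condition is placed on $\beta$.

## 3. Valid Inequalities with 0–1 Production Coefficients

We recall the $(\mathcal Q,S_{\mathcal Q})$ inequalities and the tree inequalities. We then show that the latter account for every binary facet.

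### 3.1. The $(\mathcal Q,S_{\mathcal Q})$ inequalities

Let $\mathcal Q=\{q_1,\dots,q_p\}\subseteq\mathcal V$ be nonempty. The properties required in [8] are:

- **(A1)** $D_{q_1}<\dots<D_{q_p}$.
- **(A2)** No member of $\mathcal Q$ is an ancestor of another.
- **(A3)** For every node $i$, the members of $\mathcal Q$ in $\mathcal V(i)$ have consecutive indices.

Put $H=D_{q_p}$, $D_{q_0}=0$ and $\mathcal V_{\mathcal Q}=\bigcup_j\mathcal P(q_j)$. For $i\in\mathcal V_{\mathcal Q}$, let $q_f,\dots,q_l$ be the members of $\mathcal Q$ in $\mathcal V(i)$, and set

$$
\Delta_{\mathcal Q}(i)=D_{q_l}-\max\{D_{q_{f-1}},D_{a(i)}\}.
$$

For $S\subseteq\mathcal V_{\mathcal Q}$ and $R=\mathcal V_{\mathcal Q}\setminus S$, the $(\mathcal Q,S_{\mathcal Q})$ inequality is

$$
\sum_{i\in S}x_i+\sum_{i\in R}\Delta_{\mathcal Q}(i)y_i\ge H. \tag{4}
$$

We always take $0\in S$, since otherwise (4) follows from $y_0=1$ and the bounds. We allow $\mathcal Q=\{0\}$. The $(\ell,S)$ inequalities are the case $\mathcal Q=\{\ell\}$.

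### 3.2. The tree inequalities

Now assume only (A1). We say that the interval of levels $I_j=(D_{q_{j-1}},D_{q_j}]$ is *charged* to $q_j$. For a node set $W$, let $\Lambda(W)$ be the union of the intervals charged to members of $W$. Write $\Lambda_i=\Lambda(\mathcal V(i))$, and let $\Delta(i)=|\Lambda_i|$ be its total length. For $0\in S\subseteq\mathcal V_{\mathcal Q}$ and $R=\mathcal V_{\mathcal Q}\setminus S$, the *tree inequality* is

$$
\sum_{i\in S}x_i+\sum_{i\in R}\Delta(i)y_i\ge H. \tag{5}
$$

Every inequality (4) is of this form. To see this, add to $\mathcal Q$, for each $j$, all $k\in\mathcal P(q_j)$ with $D_k>D_{q_{j-1}}$. This leaves $\mathcal V_{\mathcal Q}$ and $H$ unchanged. In the original indexing, it gives

$$
\Lambda_i=\big(\max\{D_{q_{f-1}},D_{a(i)}\},\ D_{q_l}\big]. \tag{6}
$$

The validity of (5) is known [5,9]. We include a proof because we need the equality case. Let $J_i=(z_{a(i)},z_i]$ be the interval of levels produced at node $i$.

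**Theorem 1.** *Inequality (5) is valid for $X$ and is not an implicit equation. A feasible point satisfies it at equality if and only if $J_i\subseteq\Lambda_i$ for all $i\in S$ and $\Lambda_i\subseteq J_i$ for all open $i\in R$.*

*Proof.* Since $z_{q_j}\ge D_{q_j}$, each level in $I_j$ lies in $J_i$ for exactly one $i\in\mathcal P(q_j)$. Hence $H=\sum_{i\in\mathcal V_{\mathcal Q}}|J_i\cap\Lambda_i|$, and the slack of (5) equals

$$
\sum_{i\in S}|J_i\setminus\Lambda_i|+\sum_{i\in R}\big(y_i|\Lambda_i|-|J_i\cap\Lambda_i|\big).
$$

All terms are nonnegative, because $J_i=\emptyset$ at closed nodes. They vanish exactly under the stated inclusions.

Saturating every node gives positive slack. Indeed, $M_0\ge H$, and either $\mathcal V_{\mathcal Q}$ has a second node or $H=d_0<M_0$. □

The slack formula uses only the nodes of $\mathcal V_{\mathcal Q}$, and it does not need $x_i\le M_i$.

The next proof uses the threshold argument familiar from mixing sets [2,11].

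**Theorem 2.** *Every binary facet is defined by a tree inequality.*

*Proof.* Let $\alpha x+\beta y\ge\gamma$ describe the facet as in Lemma 1, and let $(x^*,y^*)$ lie in its relative interior. Put $S^*=\{i:\alpha_i=1\}$ and

$$
Y_k=\sum_{i\in\mathcal P(k)\setminus S^*}y_i^*,\qquad w(\theta)=\max\{D_k:Y_k<\theta\}\quad(0<\theta\le1).
$$

For each $\theta$, produce $w(\theta)$ at the root, saturate the nodes $i\ne0$ with $Y_{a(i)}<\theta\le Y_i$, and close the rest. This solution is feasible. A saturated node $i\ne0$ lies outside $S^*$, and it is saturated for a set of $\theta$ of measure at most $y_i^*$. Integrating the facet inequality over $\theta$ gives

$$
\gamma\le\int_0^1w(\theta)\,d\theta+\sum_{i\notin S^*}\beta_iy_i^*.
$$

Since $\gamma=\alpha x^*+\beta y^*$, it follows that $\sum_{i\in S^*}x_i^*\le\int_0^1w(\theta)\,d\theta$.

For each value taken by $w$, choose a node with that cumulative demand and with $Y$ as small as possible. These nodes form a set $\mathcal Q$ satisfying (A1), and $w(\theta)\ge D_{q_j}$ holds exactly when $\theta>Y_{q_j}$. Thus

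$$
\int_0^1w(\theta)\,d\theta=\sum_j|I_j|(1-Y_{q_j})=H-\sum_{i\in\mathcal V_{\mathcal Q}\setminus S^*}\Delta(i)y_i^*.
$$

So the tree inequality with $S=S^*\cap\mathcal V_{\mathcal Q}$ is tight at $(x^*,y^*)$. Its face is proper and contains a relative interior point of the facet, so it is the facet. □

**Example:** Let the root have children $1$ and $2$, let node $3$ be the child of $1$, and let $(D_0,D_1,D_2,D_3)=(1,2,3,4)$. Taking $\mathcal Q=\mathcal V$ and $S=\{0,1\}$ gives

$$
x_0+x_1+y_2+y_3\ge4. \tag{7}
$$

The only inequality (4) in the same variables has $\mathcal Q=\{2,3\}$. It is the weaker inequality $x_0+x_1+2y_2+y_3\ge4$.

## 4. Facets with 0–1 Production Coefficients

In this section we decide which tree inequalities define facets. Fix $\mathcal Q$ and $S$ as in Section 3.2.

**Definition 1.** *For $r\in R\cup\{0\}$, the* block *$B(r)$ consists of the nodes $k\in\mathcal V_{\mathcal Q}$ such that $r$ is the last node of $R\cup\{0\}$ on $\mathcal P(k)$. We put*

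$$
m(r)=\max_{k\in B(r)}D_k,\qquad \operatorname{lo}(r)=\inf\Lambda_r,\qquad \operatorname{hi}(r)=\sup\Lambda_r.
$$

The blocks partition $\mathcal V_{\mathcal Q}$, and $\Lambda(B(r))\subseteq(\operatorname{lo}(r),m(r)]$. Here an interval $(s,t]$ is empty when $t\le s$. Every leaf of the tree $\mathcal V_{\mathcal Q}$ belongs to $\mathcal Q$. Hence $\operatorname{hi}(r)$ is the largest cumulative demand in $\mathcal V_{\mathcal Q}\cap\mathcal V(r)$.

**Theorem 3.** *The tree inequality (5) is facet-defining if and only if*

- *(i) $\Lambda(B(r))=(\operatorname{lo}(r),m(r)]$ for every $r\in R\cup\{0\}$;*
- *(ii) every leaf of $\mathcal V_{\mathcal Q}$ has a strictly larger cumulative demand than all other nodes of its block;*
- *(iii) $D_k\le H$ for every $k\notin\mathcal V_{\mathcal Q}$ with $a(k)\in B(0)$;*
- *(iv) $\operatorname{hi}(r)-\operatorname{lo}(r)<M_r$ for every $r\in R$.*

*Proof.* See the Appendix.

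Condition (i) can be checked by comparing lengths. Once $\mathcal Q$ is sorted, all four conditions can therefore be tested in $O(N)$ operations.

**Corollary 1.** *The binary facets of $\operatorname{conv}(X)$ are exactly the faces defined by tree inequalities that satisfy (i)–(iv).*

**Example (continued):** For (7), the blocks $\{0,1\}$, $\{2\}$ and $\{3\}$ are charged $(0,2]$, $(2,3]$ and $(3,4]$, and $M_2=M_3=2$. All four conditions hold. Thus (7) defines a facet that is not of the form (4).

Through (6), Theorem 3 also applies to every $(\mathcal Q,S_{\mathcal Q})$ inequality. In doing so it corrects the fourth condition as stated in the 2004 report [8], which is slightly too strong. Suppose that nodes $2$ and $3$ are both children of $1$, with cumulative demands as above. Then $x_0+2y_1+x_2\ge3$, obtained from $\mathcal Q=\{0,1,2\}$, satisfies (i)–(iv). The report excludes it because node $2$ is a leaf.

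## 5. The Convex Hull

We now determine when the binary facets are the only nontrivial ones.

**Definition 2.** *A triple of nodes $(c,e,g)$ is* interleaving *if $g\in\mathcal V(c)$, $e\notin\mathcal V(c)$ and $D_c<D_e<D_g$.*

**Theorem 4.** *The following statements are equivalent.*

- *(a) The equation $y_0=1$, the bounds and the $(\mathcal Q,S_{\mathcal Q})$ inequalities describe $\operatorname{conv}(X)$.*
- *(b) Every nontrivial facet is binary.*
- *(c) There is no interleaving triple.*

*If (c) fails, some facet has positive coefficients on both $x_c$ and $y_c$ for some node $c$.*

Clearly (a) implies (b). We prove the other two implications in turn.

### 5.1. Instances with an interleaving triple

Let $(c,e,g)$ be interleaving, and let $v$ be the last common node of $\mathcal P(e)$ and $\mathcal P(g)$. Replacing $c$ by an ancestor if necessary, we may assume that $a(c)=v$. Let $c'$ be the child of $c$ on $\mathcal P(g)$, and let $e'$ be the child of $v$ on $\mathcal P(e)$.

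Define four feasible points by the table below. In each of them, the nodes outside $\mathcal P(e)\cup\mathcal P(g)$ are saturated, and the unlisted nodes on these two paths are closed.

| | $x_0$ | $(x_c,y_c)$ | node $c'$ | node $e'$ |
|---|---|---|---|---|
| $u^1$ | $D_v$ | $(d_c,1)$ | saturated | saturated |
| $u^2$ | $D_e$ | $(D_g-D_e,1)$ | closed | closed |
| $u^3$ | $D_v$ | $(D_g-D_v,1)$ | closed | saturated |
| $u^4$ | $D_e$ | $(0,0)$ | saturated | closed |

The midpoints $\frac12(u^1+u^2)$ and $\frac12(u^3+u^4)$ differ only in $x_c$ and $y_c$. Let $u^*$ take $x_c$ from the first midpoint, $y_c$ from the second, and their common values elsewhere. Since $D_c<D_e$,

$$
x_c^*=\tfrac12(d_c+D_g-D_e)<\tfrac12(D_g-D_v)\le M_cy_c^*. \tag{8}
$$

Thus $u^*$ satisfies the bounds and $y_0=1$. It also satisfies every valid inequality in which $x_c$ or $y_c$ is absent.

Suppose that $u^*$ is the mean of a random point of $X$. Nodes with $y_i^*=0$ are then always closed. Hence $x_0\ge D_v$ always, and $x_0\ge D_e$ on the event $E$ that $e'$ is closed. This event has probability $\frac12$, and $x_0$ has mean $\frac12(D_v+D_e)$. So $x_0=D_e$ on $E$ and $x_0=D_v$ off $E$.

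Off $E$, node $c$ must be open. As $y_c^*=\frac12$, it is closed on $E$. Then $c'$ must be open on $E$, since $D_g>D_e$. As $y_{c'}^*=\frac12$, node $c'$ is closed off $E$. Therefore $x_c\ge D_g-D_v$ off $E$, which contradicts (8).

So $u^*\notin\operatorname{conv}(X)$, and $u^*$ violates a nontrivial facet with $\alpha_c>0$ and $\beta_c>0$. No tree inequality contains both variables of a node. By Theorem 2, this facet is not binary. This proves that (b) implies (c), as well as the last assertion.

### 5.2. Instances without an interleaving triple

Assume (c), and let $\alpha x+\beta y\ge\gamma$ describe a nontrivial facet as in Lemma 1. Following the method of Lovász [13], we regard $(\alpha,\beta)$ as a cost vector and find one inequality (4) that is tight at all optimal solutions.

Call a node *free* if $\alpha_i=\beta_i=0$. Let $U$ be the tree of nodes $k$ such that $\mathcal P(k)$ has no free node. In this subsection, children, leaves and subtrees are taken in $U$. Put

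$$
S^+=\{i\in U:\alpha_i>0\},\qquad R^+=U\setminus S^+,\qquad \operatorname{top}(i)=\max_{k\in U\cap\mathcal V(i)}D_k.
$$

A *plan* is a pair $(x,y)$ indexed by $U$ that satisfies (2) on $U$, with $x\ge0$, $y$ binary, and $x_i=0$ at closed nodes. Every point of $X$ restricts to a plan of no greater cost. Conversely, a plan yields a point of $X$ of no greater cost: cap it, saturate the first free node on each path leaving $U$, and close the rest. Hence the points of $X$ on the facet restrict to optimal plans.

Call an optimal plan *basic* if $x$ is a vertex of the polyhedron obtained by fixing $y$. Every optimal plan is a convex combination of basic plans with the same $y$, plus extra production at open nodes of $R^+$. We use two properties.

**(P1)** *If $j$ produces in a basic plan, then $z_j=z_k=D_k$ for some $k\in U\cap\mathcal V(j)$. In particular, $z_j\le\operatorname{top}(j)$.*

Otherwise we could add $\pm\varepsilon$ to $x_j$ and $\mp\varepsilon$ to the next producing node on each path below $j$, so $x$ would not be a vertex. This is the production path property of [10].

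**(P2)** *If $i\in R^+$ is open in an optimal plan, then $i$ produces and no node below it produces. In particular, $z_i\ge\operatorname{top}(i)$.*

Otherwise we could save cost by closing $i$, or by raising $x_i$ and closing all nodes below it.

Partition the children of a node $v$ into *groups* according to the value of $\operatorname{top}$. For a child $i$, let $b(i)$ be the value of the next lower group, or $D_v$ if there is none. For siblings $e$ and $i$, statement (c) gives:

- **(G1)** If $\operatorname{top}(e)<\operatorname{top}(i)$, then $\operatorname{top}(e)\le D_i$.
- **(G2)** If $e$ and $i$ are non-leaves in the same group, then $D_e=D_i$.

Call a child *eligible* if it is a non-leaf or if its group consists only of leaves.

**Lemma 2.** *Let $i\in R^+$ be an eligible child of $v$ that is open in a basic plan. Then either $z_v\le b(i)$, or $z_v=D_i$ and some non-leaf in the group of $i$ does not produce.*

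*Proof.* Suppose that $z_v>b(i)$. By (P1) and (P2), $z_v<z_i\le\operatorname{top}(i)$. Apply (P1) to the last producing node on $\mathcal P(v)$. This gives $k\in U$ with $D_k=z_k=z_v$, and $k\notin\mathcal V(i)$ because $z_k<z_i$.

Since $D_v<D_k<\operatorname{top}(i)$, statement (c) forces $k\in\mathcal V(v)$. So $k\in\mathcal V(e)$ for a sibling $e$ of $i$. The node $e$ is not in a lower group, since $\operatorname{top}(e)\ge D_k>b(i)$. It is not in a higher group, since (G1) would give $D_k\ge D_e\ge\operatorname{top}(i)$.

Hence $e$ is in the group of $i$. It is a non-leaf, because $D_e\le D_k<\operatorname{top}(e)$. As $i$ is eligible, it is a non-leaf too, and $D_e=D_i$ by (G2). Finally, $D_i<D_k<\operatorname{top}(i)$ would contradict (c). Thus $k=e$, which gives $z_v=D_i$ and $x_e=0$. □

**Lemma 3.** *Every group of children of $v$ has a member $i$ such that either $i\in S^+$, or $z_v\le b(i)$ in every basic plan in which $i$ is open.*

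*Proof.* Suppose not, and let $b$ be the common value of $b(i)$ in the group. All members lie in $R^+$, and each is open in some basic plan with $z_v>b$. By Lemma 2, the group contains non-leaves. By (G2) they have a common cumulative demand $D^*$, and in the plan of each non-leaf we have $z_v=D^*>b$.

Once $z_v$ is fixed, the subtrees of the children of $v$ are optimized independently. We can therefore splice these plans into one optimal plan in which $z_v=D^*$ and all non-leaves of the group are open.

By (P2), no node of $R^+\cap\mathcal P(v)$ is open in this plan. So $D^*$ is an average of the values of $z_v$ over basic plans with the same $y$. In each of these, all non-leaves of the group produce by (P2), and Lemma 2 gives $z_v\le b$. This contradicts $D^*>b$. □

*Proof that (c) implies (a).* We select nodes from the root downwards, starting with the root itself. At each selected non-leaf $v$, scan the groups in decreasing order of $\operatorname{top}$. Select from each group a member given by Lemma 3, and stop as soon as the selected member is in $S^+$.

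Let $\mathcal Q$ be the set of selected leaves. Then $\mathcal V_{\mathcal Q}$ is the set of selected nodes, and the largest cumulative demand in $\mathcal Q\cap\mathcal V(i)$ is $\operatorname{top}(i)$. Put $S=\mathcal V_{\mathcal Q}\cap S^+$.

Let $i_1,\dots,i_t$ be the selected children of $v$, in the order of selection. For $s<t$, (G1) shows that the members of $\mathcal Q\cap\mathcal V(i_s)$ have cumulative demands in $(\operatorname{top}(i_{s+1}),\operatorname{top}(i_s)]$. This proves (A1). Property (A2) is clear, and (A3) follows directly from (c).

For $s<t$, the member of $\mathcal Q$ that precedes those in $\mathcal V(i_s)$ has cumulative demand $b(i_s)$. For $s=t$, the preceding member, if there is one, lies outside $\mathcal V(v)$. By (c), its cumulative demand is at most $D_v$. Only $i_t$ can belong to $S$, and $b(i_t)=D_v$ if it does not. Hence (6) gives

$$
\Lambda_i=(D_{a(i)},\operatorname{top}(i)]\quad(i\in S),\qquad \Lambda_i=(b(i),\operatorname{top}(i)]\quad(i\in R).
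$$

In a basic plan, (P1) gives $J_i\subseteq\Lambda_i$ for $i\in S$. Lemma 3 and (P2) give $\Lambda_i\subseteq J_i$ for open $i\in R$. By the slack formula of Theorem 1, inequality (4) is tight at every basic plan.

Inequality (4) contains no variable $x_i$ with $i\in R^+$, so it is tight at every optimal plan. Its face is proper and contains the facet, and therefore equals it. □

**Corollary 2.** *A tree satisfies (a) for all positive demands if and only if every node with two or more children has only leaves as children. If all leaves are in stage $T\ge3$ and demands depend only on the stage, then (a) holds if and only if stage $T-2$ has a single node.*

*Proof.* If a non-leaf $c$ has a sibling $e$, demands can be chosen so that $D_e$ lies strictly between $D_c$ and the cumulative demand of a child of $c$. If no non-leaf has a sibling, every node outside the subtree of a non-leaf is one of its ancestors, so no triple is interleaving.

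In the second setting, an interleaving triple consists of nodes in three increasing stages with $e\notin\mathcal V(c)$. Such a triple exists exactly when stage $T-2$ has at least two nodes. □

### 5.3. The gap in the remaining instances

When (c) fails, the loss is still bounded. The proof uses list scheduling [6], in the spirit of the rounding of knapsack-cover inequalities in [4].

**Proposition 1.** *If $\bar\alpha,\bar\beta\ge0$, the optimal value of (SLS) is at most twice the minimum of (1) subject to $y_0=1$, the bounds and the $(\ell,S)$ inequalities.*

*Proof.* A point $(x,y)$ of this relaxation satisfies $\sum_{i\in\mathcal P(k)}\min\{x_i,D_ky_i\}\ge D_k$ for all $k$. We build $n$ solutions simultaneously, from the root downwards. At a node $i$ with $y_i>0$, hand out $\lceil2ny_i\rceil$ lots of size $x_i/y_i$, one at a time. Each lot goes to a solution whose current value of $z_i$ is smallest.

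Suppose that some solution ends with $z_k<D_k$. Then every lot on $\mathcal P(k)$ went to a solution that was still below $D_k$. Count each lot with its size truncated at $D_k$. Each solution has then received less than $2D_k$. But the total received is at least $2n\sum_{i\in\mathcal P(k)}\min\{x_i,D_ky_i\}\ge2nD_k$, a contradiction.

Open in each solution the nodes where it received a lot, and cap it. All $n$ solutions are then feasible. Their average cost is at most $2(\bar\alpha x+\bar\beta y)+O(1/n)$. Let $n\to\infty$. □

**Example (continued):** The triple $(1,2,3)$ is interleaving. The point $u^*$ has $x_0=2$, $x_1=1$ and $y_1=y_2=y_3=\frac12$, so the objective $2x_0+x_1+y_1+2y_2+2y_3$ has value $15/2$ there. Over $X$, its minimum for fixed $x_0$ is $x_0+7$ on $[1,2)$, $2x_0+4$ on $[2,3)$, and $x_0+5$ on $[3,4)$. At $x_0=4$ it is $8$. The integer optimum is therefore $8$, and the worst-case ratio left by all binary facets lies between $16/15$ and $2$.

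## 6. Separation of $(\mathcal Q,S_{\mathcal Q})$ and Tree Inequalities

Given $\mathcal Q$ and a point $(x^*,y^*)$, the best set $S$ is found by taking the smaller of the two possible terms at each node other than the root. The difficulty lies in choosing $\mathcal Q$.

**Theorem 5.** *It is strongly NP-complete to decide whether a point of the linear relaxation of (SLS) violates a $(\mathcal Q,S_{\mathcal Q})$ inequality, even for trees with three stages. The same holds for tree inequalities.*

*Proof.* Both problems are in NP. The two reductions share a construction.

*Construction.* Let $n\ge9$. Suppose we are given *colours* $c$, each with a nonempty set of positions $A_c\subseteq\{1,\dots,n-1\}$, and suppose that some position is at least $n/2$. Let $0<\kappa\le2n$ and $0\le\tau\le n^2/2$.

The root has demand $1$ and one child of demand $1$ for each colour $c$. That child has a leaf of demand $e$ for each $e\in A_c$. Define

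$$
(x_0^*,y_0^*)=\Big(2+\frac{n^2-\tau}{2n},\,1\Big),\qquad (x_c^*,y_c^*)=\Big(\frac{\kappa}{2n},\,1\Big),
$$

and give a leaf of demand $e$ the values $(e^2/n,\,e/n)$. The bounds hold. Constraint (2) holds because $x_0^*\ge2+n/4$ and $n/4+e^2/n\ge e$.

If $\mathcal Q$ contains no leaf, then $H\le2$ and there is no violation. Otherwise, let its leaves have positions $e_1<\dots<e_p$ and use $C$ colours. Put $e_0=0$, $e_{p+1}=n$ and $g_j=e_j-e_{j-1}$. The $j$th leaf contributes at least $g_je_j/n$, and each colour used contributes $\kappa/(2n)$. Since $2\sum_{j\le p}g_je_j=e_p^2+\sum_{j\le p}g_j^2$, the slack is at least

$$
\frac1{2n}\Big(\kappa C+\sum_{j=1}^{p+1}g_j^2-\tau\Big).
$$

For (4), this value is attained when $\mathcal Q$ consists of the leaves alone. For (5), it is attained when the parent of the first leaf is added. So a violated inequality exists exactly when some sequence of coloured positions satisfies

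$$
\kappa C+\sum_{j=1}^{p+1}g_j^2<\tau. \tag{9}
$$

For (5), all increasing sequences are allowed. For (4), property (A3) requires the chosen positions of each colour to be consecutive in the sequence.

*Tree inequalities.* Consider the NP-complete problem [12] of covering $\{1,\dots,n-1\}$ by at most $k$ of the sets $A_1,\dots,A_\mu$. We may assume that $k\le\mu$, that $n\ge9$, and that the sets are nonempty and cover the ground set. Take $\kappa=1/\mu$ and $\tau=n+(k+\frac12)/\mu$.

The sum $\sum g_j^2$ equals $n$ if every position is used, and it is at least $n+2$ otherwise. So (9) can be satisfied exactly when a cover exists.

*$(\mathcal Q,S_{\mathcal Q})$ inequalities.* Satisfiability is NP-complete when each variable occurs at most three times [16]. By eliminating pure variables and renaming, we may assume that each variable has one negative occurrence and one or two positive occurrences.

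Divide $[0,n]$ into segments of length $6$: first one for each variable, then one spacer, then one for each clause. Each occurrence of a literal is a colour with two positions.

- The first position is in the segment of its variable. It has offset $3$ if the occurrence is negative. Positive occurrences take the offsets $2$ and $4$, one each.
- The second position has offset $3$ in the segment of its clause.

Give a private colour to each positive multiple of $6$ below $n$, to offset $3$ of the spacer, and to each unused offset $2$ or $4$ of a variable segment. Two positions of the same colour are more than $5$ apart.

Take $\kappa=6$ and $\tau=5n-5$. As $\sum g_j=n$, condition (9) reads

$$
\sum_{j=1}^{p+1}(g_j^2-5g_j)+6(C+1)<1.
$$

Assign one summand $6$ to the last gap and one to each gap that ends at the first chosen position of a colour. These gaps contribute $(g_j-2)(g_j-3)\ge0$. By (A3), every other gap joins two positions of one colour, and so contributes $g_j(g_j-5)>0$. All contributions are integers. Hence (9) holds exactly when every gap is $2$ or $3$ and no colour is repeated.

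Such a sequence visits every segment boundary. It crosses each variable segment either through offset $3$ or through offsets $2$ and $4$, and it crosses every other segment through offset $3$. Read the first way of crossing a variable segment as *true* and the second as *false*. The variable segments then use exactly the occurrence colours of the false literals. The clause segments can be crossed without repetition exactly when every clause has a true literal.

In both reductions, all numerators and denominators are polynomially bounded. □

The second reduction needs a node with many children.

**Proposition 2.** *If every node has at most $K$ children, the $(\mathcal Q,S_{\mathcal Q})$ inequalities can be separated exactly in $O(2^KN^4)$ operations.*

*Proof.* Let $L<L'$ range over $0$ and the cumulative demands. Let $\varphi(i,L,L')$ be the least contribution of $\mathcal V(i)$ to the left-hand side of (4), given that $\mathcal Q\cap\mathcal V(i)$ is preceded by level $L$ and ends at level $L'$. Node $i$ itself contributes

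$$
\min\big\{x_i^*,\ (L'-\max\{L,D_{a(i)}\})\,y_i^*\big\},
$$

or $x_0^*$ if $i=0$.

One possibility is $\mathcal Q\cap\mathcal V(i)=\{i\}$, which requires $L'=D_i$. Otherwise, by (A2) and (A3), this set is a concatenation of such sets for distinct children, through levels $L=L_0<\dots<L_t=L'$. A recursion over the set of children used so far and the last level reached finds the best concatenations in $O(2^KN^3)$ operations per child. A violated inequality exists exactly when $\varphi(0,0,H)<H$ for some $H$. □

## Appendix

**Theorem 3.** *The tree inequality (5) is facet-defining if and only if conditions (i)–(iv) of Section 4 hold.*

### Proof of sufficiency

We construct a chain of tight solutions. We then show that these solutions and their perturbations determine the inequality.

*Construction:* Order $R$ as $r_1,\dots,r_n$ by nondecreasing $\operatorname{lo}$, breaking ties by increasing depth. Ancestors then precede descendants. Put $r_0=0$ and

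$$
W_s=B(r_0)\cup\dots\cup B(r_s),\qquad H_s=\max_{k\in W_s}D_k.
$$

We claim that

$$
\Lambda(W_s)=(0,H_s]\quad(s\ge0),\qquad \operatorname{lo}(r_s)=H_{s-1}\quad(s\ge1). \tag{10}
$$

For $s=0$ this is (i). Suppose that it holds for $s-1$. The levels charged outside $W_{s-1}$ form the interval $(H_{s-1},H]$. They also form the set $\Lambda_{r_s}\cup\dots\cup\Lambda_{r_n}$, whose infimum is $\operatorname{lo}(r_s)$. Hence $\operatorname{lo}(r_s)=H_{s-1}$, and (i) gives $\Lambda(W_s)=(0,H_s]$.

Let $F_s$ be the set of nodes among $r_{s+1},\dots,r_n$ whose parent lies in $W_s$. For $s=0,\dots,n$, define $u^s$ as follows. The root produces $H_s$. The nodes of $F_s$ and all nodes outside $\mathcal V_{\mathcal Q}$ are saturated. All other nodes are closed.

*Feasibility and tightness:* The root serves $W_s$, and the first node on any path leaving $W_s$ is saturated. So $u^s\in X$. By (10), the left-hand side of (5) at $u^s$ is $H_s+(H-H_s)=H$.

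*Uniqueness of the equation:* Suppose that $\alpha x+\beta y=\gamma$, with $\beta_0=0$, holds at all tight points. We determine the coefficients in four steps.

**Step 1: $\alpha_k=\beta_k=0$ for $k\notin\mathcal V_{\mathcal Q}$.** We first find a solution $u^s$ with $z_{a(k)}\ge D_k$. If $a(k)\in B(0)$, take $u^n$ and use (iii). Otherwise take $u^0$, in which a proper ancestor of $k$ is saturated. The children of $k$ are saturated in both cases. So $(x_k,y_k)$ may be changed from $(M_k,1)$ to $(0,1)$ or to $(0,0)$, and the point remains feasible and tight.

**Step 2: $\beta_i=0$ and $\alpha_i=\alpha_0$ for $i\in S\setminus\{0\}$.** Opening $i$ in $u^n$ without producing shows that $\beta_i=0$.

Choose a leaf $q$ of $\mathcal V_{\mathcal Q}$ in $\mathcal V(i)$, say $q\in B(r_s)$. As $q\in\mathcal Q$, this block is charged a nonempty interval. So $H_s>H_{s-1}$ if $s\ge1$. By (ii), $q$ is then the only node of $W_s$ with cumulative demand $H_s$. In $u^s$ we may therefore open $i$ and move a small amount of production from the root to $i$. The result is feasible and tight, so $\alpha_i=\alpha_0$.

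**Step 3: $\alpha_r=0$ for $r=r_s\in R$.** In $u^{s-1}$, node $r$ is saturated, and $z_{a(r)}=\operatorname{lo}(r)$ by (10). Lower $x_r$ to $\operatorname{hi}(r)-\operatorname{lo}(r)$, which is less than $M_r$ by (iv). The nodes of $\mathcal V_{\mathcal Q}\cap\mathcal V(r)$ are still served, and the nodes outside $\mathcal V_{\mathcal Q}$ are saturated. The point remains feasible and tight.

**Step 4: $\beta_r=\alpha_0\Delta(r)$ for $r\in R$.** Comparing $u^{s-1}$ with $u^s$ gives

$$
\beta_{r_s}=\alpha_0(H_s-H_{s-1})+\sum_{r\in F_s\setminus F_{s-1}}\beta_r.
$$

Both points are tight, so the numbers $\alpha_0\Delta(r)$ satisfy the same recursion. The claim follows by downward induction on $s$.

Thus the equation is a multiple of (5) taken at equality. The face is proper by Theorem 1, so it is a facet. □

For a point of $X$, put $w=\sum_{i\in S}x_i$. For $k\in\mathcal V_{\mathcal Q}$, put $\nu(k)=\sum_{i\in R\cap\mathcal P(k)}y_i$. The function $\nu$ is constant on each block, and

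$$
\nu(k)=0\quad\text{implies}\quad D_k\le z_k\le w. \tag{11}
$$

**Lemma 4.** *If a point of $X$ satisfies (5) at equality, then $w=D_{q_j}$ for some $j\ge1$. Moreover, $\nu(q_l)=0$ for $l\le j$ and $\nu(q_l)=1$ for $l>j$, and every producing node of $S$ lies on $\mathcal P(q_j)$.*

*Proof.* The left-hand side of (5) equals $w+\sum_l|I_l|\,\nu(q_l)$. Let $j\ge0$ be the largest index with $D_{q_j}\le w$. By (11), $\nu(q_l)\ge1$ for $l>j$. So the left-hand side is at least $w+H-D_{q_j}\ge H$.

Equality forces $w=D_{q_j}$ and the stated values of $\nu$. We have $j\ge1$ because $w\ge x_0>0$. Finally, (11) gives $z_{q_j}=w$, which proves the last assertion. □

### Proof of necessity

On a facet defined by (5), every valid equation is a combination of (5) and $y_0=1$. For each failing condition, it therefore suffices to find a nonzero equation that involves neither $x_0$ nor $y_0$ and holds at all tight points. Fix a tight point, and let $j$ be as in Lemma 4. Every node of $\mathcal V_{\mathcal Q}$ lies on a path to a member of $\mathcal Q$, so $\nu$ takes only the values $0$ and $1$.

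*Condition (i):* Suppose that a level $t\in(\operatorname{lo}(r),m(r)]$ is charged to a node $q_l$ in a block $B(r')$ with $r'\ne r$.

If $\nu(r)=0$, then (11) gives $w\ge m(r)\ge t>D_{q_{l-1}}$. Hence $j\ge l$ and $\nu(r')=0$.

If $\nu(r)=1$, let $q_f$ be the first member of $\mathcal Q$ in $\mathcal V(r)$. Then $\nu(q_f)=1$, so $w\le D_{q_{f-1}}=\operatorname{lo}(r)<t\le D_{q_l}$. Hence $j<l$ and $\nu(r')=1$.

Thus $\nu(r)=\nu(r')$ at all tight points. This is a nonzero equation in $y$, because $R\cap\mathcal P(r)\ne R\cap\mathcal P(r')$.

*Condition (ii):* Suppose that a leaf $q$ of $\mathcal V_{\mathcal Q}$ shares its block with a node $k\ne q$ such that $D_k\ge D_q$. Then $q\in S\setminus\{0\}$. If $x_q>0$, Lemma 4 gives $q=q_j$, so $w=D_q$ and $\nu(k)=0$. Since $q\notin\mathcal P(k)$, we obtain $z_k\le w-x_q<D_k$, which is infeasible. Hence $x_q=0$ at all tight points.

*Condition (iii):* Suppose that $k\notin\mathcal V_{\mathcal Q}$, $a(k)\in B(0)$ and $D_k>H$. By (11), $z_{a(k)}\le w\le H<D_k$. Hence $y_k=1$ at all tight points.

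*Condition (iv):* Suppose that $\operatorname{hi}(r)-\operatorname{lo}(r)\ge M_r$ for some $r\in R$. If $r$ is open at a tight point, then $\Lambda_r\subseteq J_r$ by Theorem 1. As $J_r$ is an interval of length $x_r$, this gives $x_r\ge M_r$. Hence $x_r=M_ry_r$ at all tight points. □
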